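# The Price of Selecting Regularization Parameters from the L-Curve Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogel showed that the corner of the L-curve can fail to give convergent solutions as the number $n$ of noisy data grows. We ask whether any other way of reading the curve is fully satisfactory. The setting is his semi-discrete model, with Gaussian white noise and with Hilbert–Schmidt operators whose discretizations satisfy two spectral assumptions. A method may use the noise level, together with either the whole L-curve and the order of magnitude of $n$, or $O(\sqrt n)$ prescribed values (such as points of the curve or Krylov moments) and $n$ itself. We prove that if such a method converges for all problems, then it is order optimal for none. For every problem and a Baire generic solution, its squared error exceeds the best Tikhonov risk, along a subsequence, by an unbounded factor. We find the sharp order of this factor. It is $n^{(p-1)/(3p+1)}$ when the squared singular values decay like $j^{-p}$. One additional L-curve, computed from simulated noise, gives a rule which converges in probability for all problems and is order optimal in probability under every such power law.

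## 1. Introduction

The accuracy of a regularized solution of an ill-posed equation $Af=z$ depends on the regularization parameter, which usually has to be found from the data. We study this choice in the semi-discrete, semi-stochastic model of Wahba [20] and Vogel [19],

$$z=A_nf+\sigma\xi . \tag{1.1}$$

Here $A_n$ maps a Hilbert space $\mathcal H$ onto $\mathbb R^n$, the noise level $\sigma>0$ is fixed, and $n\to\infty$. We take the components of $\xi$ to be independent standard normal variables. The Tikhonov solution $f_\alpha$ minimizes $\frac1n|A_nh-z|^2+\alpha\|h\|^2$ over $h\in\mathcal H$. The L-curve is the log-log plot of

$$R(\alpha)=\tfrac1n|A_nf_\alpha-z|^2,\qquad S(\alpha)=\|f_\alpha\|^2 . \tag{1.2}$$

Hansen and O'Leary [11] select its point of maximum curvature.

Hanke [10] gave a deterministic example in which this choice does not converge. Vogel [19] proved non-convergence in the model (1.1), for rough solutions and with $R$ and $S$ replaced by their expected values. Both results concern one particular point of the curve, and there are many other candidates. Regińska's rule [18], the simplified L-curve rules of Kindermann and Raik [14], quasi-optimality and the discrepancy principle can all be read off the same curve. Conjugate gradient methods, and hybrid methods which choose the parameter from a projected problem [6], use information of the same kind. Positive results for several noise-level-free rules are known under conditions on the noise, the spectrum or the solution [2, 14].

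A second group of rules uses traces of functions of $A_nA_n^*$, which count degrees of freedom. It includes generalized cross validation [20, 12], risk estimation [16], the statistical balancing principle [15, 17] and the weighted discrepancy principle [5]. For large problems, traces require extra computation. We prove that some information of this sort is necessary, and we determine the cost of doing without it.

The results hold for problems satisfying Assumptions 1 and 2 below. An *L-curve method*, defined precisely in Section 3, chooses a spectral filter from $\sigma$ and either the whole curve and $\lfloor\log_2n\rfloor$, or $O(\sqrt n)$ prescribed quadratic forms of the data and $n$. To each problem we attach an explicit sequence $\Gamma_n\to\infty$.

* Suppose that an L-curve method converges in probability for all problems. Then for every problem and a Baire generic solution, the ratio of its squared error to the best Tikhonov risk admits no bound of order $o(\Gamma_n)$ (Theorem 1). This applies even to a problem for which the method was specially designed. A single convergent rule attains $O(\Gamma_n)$ for every problem and every nonzero solution (Theorem 4).
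* Suppose instead that the method is order optimal for one problem with power law spectrum. Then it fails to converge for another, whose singular values differ by an arbitrarily slowly growing factor (Theorem 2).
* There is a sharp counterpart under source conditions, for discretizations which preserve the leading singular vectors (Theorem 3).
* Access to one more L-curve, that of a simulated noise vector, reconciles convergence for all problems with order optimality for power law spectra, both in probability (Theorem 5).

The closest impossibility results known to us are the following. Bakushinskii's veto [1] concerns worst-case noise of unknown level, and Becker [3] studies its transfer to statistical models. Here the noise is Gaussian and its level is known. Blanchard, Hoffmann and Reiß [4] prove lower bounds for sequential stopping of the truncated singular value decomposition, in which a threshold of $\sqrt n$ degrees of freedom also appears. There the spectrum is known and the data are seen in a restricted order. Our obstruction is that the L-curve cannot distinguish a component of the solution from a repeated singular value.

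Section 2 describes the operators. Section 3 defines the methods and develops two probabilistic tools. The lower bounds are proved in Section 4 and the positive results in Section 5. Section 6 applies them to the convolution equation of [19].

## 2. Operators and Their Discretizations

Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space, and let $A$ be an injective Hilbert–Schmidt operator on it. The operator $T=A^*A$ has an orthonormal eigenbasis $v_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Since these are summable,

$$j\lambda_j\to0 . \tag{2.1}$$

For each $n$, let $A_n:\mathcal H\to\mathbb R^n$ be bounded and onto, and put $T_n=A_n^*A_n/n$. We write its singular system as

$$A_nv_{jn}=\sqrt{n\lambda_{jn}}\;u_{jn},\qquad \lambda_{1n}\ge\dots\ge\lambda_{nn}>0,$$

and set $f_{jn}=\langle f,v_{jn}\rangle$. We require the following for some constant $c\geq 1$ and all $n$.

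**Assumption 1.** $\|T_n-T\|\le c\,n^{-1/2}$.

**Assumption 2.** $\lambda_j/c\le\lambda_{jn}\le c\lambda_j$ for $j\le\lceil n/2\rceil$.

A *problem* is an operator $A$ with a sequence $A_n$ satisfying these assumptions. They imply Assumptions 1–3 of [19]. Below, $C$ denotes a constant which may depend on the problem, the solution and $\sigma$, but not on $n$ or $\alpha$. The symbol $\asymp$ means equality up to such constants.

Weyl's inequality gives $|\lambda_{jn}-\lambda_j|\le\|T_n-T\|$. Also $\lambda_{jn}\le c\lambda_{\lceil j/2\rceil}$ for every $j\le n$. Hence, uniformly in $n$,

$$\sum_{j=1}^n\min(\lambda_{jn},\alpha)\le2\sum_{j=1}^\infty\min(c\lambda_j,\alpha)\to0\quad\text{as }\alpha\to0 . \tag{2.2}$$

The bias of Tikhonov regularization is

$$b_n(\alpha)=\|\alpha(T_n+\alpha)^{-1}f\| .$$

It is nondecreasing in $\alpha$ and at most $\|f\|$, while $b_n(\alpha)/\alpha$ is nonincreasing. Writing $T=T_n+(T-T_n)$, we obtain

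$$b_n(\alpha)\le(\alpha+cn^{-1/2})\|g\|\quad\text{if } f=Tg . \tag{2.3}$$

The range of $T$ is dense, so for every $f$ we have $b_n(\alpha)\to0$ as $\alpha\to0$ and $n\to\infty$. Splitting the spectrum of $T$ at $\alpha+cn^{-1/2}$ and applying (2.3) to the upper part gives

$$b_n(\alpha)\le2(\alpha+cn^{-1/2})^\mu\|g\|\quad\text{if } f=T^\mu g,\quad 0<\mu\le1 . \tag{2.4}$$

## 3. Stochastic Model and the Information in the L-curve

Put $\epsilon=\sigma/\sqrt n$. The scaled data coefficients are

$$y_j=z^Tu_{jn}/\sqrt n=\sqrt{\lambda_{jn}}\,f_{jn}+\epsilon\,\xi_j,\qquad j=1,\dots,n, \tag{3.1}$$

where the $\xi_j$ are again independent and standard normal. With $\mathcal E$ denoting expectation,

$$f_\alpha=\sum_j\frac{\sqrt{\lambda_{jn}}\,y_j}{\lambda_{jn}+\alpha}\,v_{jn},\qquad \mathcal E\|f_\alpha-f\|^2=b_n(\alpha)^2+V_n(\alpha),\qquad V_n(\alpha)=\frac{\sigma^2}n\sum_j\frac{\lambda_{jn}}{(\lambda_{jn}+\alpha)^2}.$$

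The function $V_n$ decreases, and $\alpha^2V_n(\alpha)$ increases. Our benchmark is the best Tikhonov risk,

$$r_n(f)=\inf_{\alpha>0}\,\{b_n(\alpha)^2+V_n(\alpha)\}. \tag{3.2}$$

Let $\gamma_n$ be the unique positive root of $n\gamma^2=V_n(\gamma)$, and define

$$\Gamma_n=\frac1{V_n(\gamma_n)}=\frac1{n\gamma_n^2}. \tag{3.3}$$

By (2.2), $V_n(tn^{-1/2})\to0$ for each fixed $t>0$. Thus $\gamma_n<tn^{-1/2}$ for large $n$, and $\Gamma_n\to\infty$ for every problem. The term $j=1$ of $V_n$ shows that $\Gamma_n\le Cn$.

Let $N_n(\alpha)=\sum_j\lambda_{jn}/(\lambda_{jn}+\alpha)$, so that $V_n(\alpha)\le\sigma^2N_n(\alpha)/(n\alpha)$. If $\lambda_j\asymp j^{-p}$ with $p>1$, then

$$N_n(\alpha)\le C\alpha^{-1/p}\quad(0<\alpha\le1),\qquad V_n(\alpha)\asymp\frac{\alpha^{-1-1/p}}n\quad(n^{-p}\le\alpha\le1). \tag{3.4}$$

The upper bounds follow from (2.2). The lower bound comes from the indices between $\alpha^{-1/p}/4$ and $\lceil\alpha^{-1/p}/2\rceil$. In this case

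$$\Gamma_n\asymp n^{(p-1)/(3p+1)} . \tag{3.5}$$

We now describe the methods. Consider the random measure

$$\nu=\sum_{j=1}^ny_j^2\,\delta_{\lambda_{jn}} . \tag{3.6}$$

The L-curve is a function of $\nu$, because

$$R(\alpha)=\int\frac{\alpha^2\,d\nu}{(\lambda+\alpha)^2},\qquad S(\alpha)=\int\frac{\lambda\,d\nu}{(\lambda+\alpha)^2}.$$

Conversely, $R(\alpha)/\alpha+S(\alpha)=\int(\lambda+\alpha)^{-1}d\nu$ determines $\nu$.

**Definition.** An *L-curve method* returns

$$\hat f_n=\sum_{j=1}^nw(\lambda_{jn})\frac{y_j}{\sqrt{\lambda_{jn}}}\,v_{jn}, \tag{3.7}$$

where, for each $\lambda>0$, the real number $w(\lambda)$ is a Borel function of the following information.

* *Type I:* $\sigma$, $\lfloor\log_2n\rfloor$ and $\nu$.
* *Type II:* $\sigma$, $n$ and $\int\varphi_n\,d\nu$, where $\varphi_n:(0,\infty)\to\mathbb R^{K_n}$ is prescribed and $K_n=O(\sqrt n)$.

The same functions are used for all problems.

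Tikhonov regularization with the corner, the simplified L-curve, quasi-optimality or the discrepancy principle is of type I. Type II covers every rule based on $R$, $S$ and a fixed number of their derivatives on a prescribed grid of $O(\sqrt n)$ parameters. It also covers conjugate gradient and hybrid methods which take $O(\sqrt n)$ Golub–Kahan steps from $z$ and base their decisions on the projected problem. Indeed, that problem is determined by $O(\sqrt n)$ moments of $\nu$.

We do not allow all of $\nu$ and the exact value of $n$ at once. Such a method could count the atoms of $\nu$ and, on finding $n$ of them, would know the entire spectrum and hence every trace.

A method is *convergent* if $\|\hat f_n-f\|\to0$ in probability for every problem and every $f$. This asks less than the mean square convergence of [19]. A method is *order optimal* for a given problem if $\|\hat f_n-f\|^2/r_n(f)$ is bounded in probability for every $f\ne0$.

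Two facts about the distribution of $\nu$ drive the analysis. Write $d_{TV}$ for total variation distance. Let $\chi^2_d(t)$ be the chi-square law with $d$ degrees of freedom and noncentrality $t$. Its Laplace transform is

$$(1+2s)^{-d/2}\exp\Big(-\frac{ts}{1+2s}\Big).$$

If $m/2$ is Poisson with mean $\theta/2$, then $\mathcal E(1+2s)^{-m/2}=\exp(-\theta s/(1+2s))$. Adding $m$ degrees of freedom therefore has the same effect as adding $\theta$ to the noncentrality. This is the classical Poisson representation [13, Ch. 29].

Next let $X\sim\chi^2_1(t)$ and $t\to\infty$. The density of $(X-t)/(2\sqrt t)$ tends pointwise, and hence in $L^1$, to the standard normal density. Adding an independent $\chi^2_m(0)$ variable to $X$, with $m$ fixed, shifts this normalized variable by an amount which tends to zero. Since translation is continuous in $L^1$, we have

**Lemma 1.** (a) *The law $\chi^2_1(t+\theta)$ is the mixture of the laws $\chi^2_{1+m}(t)$ in which $m/2$ is Poisson with mean $\theta/2$.*

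(b) *For fixed $m$, $d_{TV}(\chi^2_{1+m}(t),\chi^2_1(t))\to0$ as $t\to\infty$.*

Part (a) will let us exchange signal for additional singular values. To keep $n$ fixed, we must be able to delete others without being noticed. The argument below splits off a smooth part of each summand, in the manner of Doeblin. It then uses exchangeability of leverage scores, as in [7].

Let $\phi_1,\dots,\phi_L\in\mathbb R^K$ be arbitrary, and let $t_1,\dots,t_L$ be independent $\chi^2_1(0)$ variables. Let $K,M\ge1$, and suppose that $\kappa=M(M+K)/L\le1$. In particular $M\le L/2$. Choose $D$ uniformly among the $M$-element subsets of $\{1,\dots,L\}$, independently of the $t_j$.

Let $h(t)=2\sin^2\pi t$ on $[1,2]$, and $h=0$ elsewhere. This is a probability density, and the $\chi_1^2(0)$ density is at least $h/20$. We may therefore generate each $t_j$ with $j\notin D$ as follows. With probability $1/20$ we mark $j$ and draw $t_j$ from $h$. Otherwise we draw it from the remaining part of its law. Let $B$ be the set of marked indices.

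We have $\|(\sqrt h)'\|_{L^2}=\pi$. The squared $L^2$ distance between root densities is subadditive over products, and it dominates $d_{TV}^2$. So, given $B$, the vector $t_B=(t_j)_{j\in B}$ satisfies

$$d_{TV}(t_B,\;t_B+e)\le\pi|e|\qquad\text{for every fixed }e\in\mathbb R^B. \tag{3.8}$$

Put $U=B\cup D$. Let $\Phi$ be the matrix with columns $\phi_j$, $j\in U$, and let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto $(\ker\Phi)^\perp$. Then $\operatorname{tr}\Pi\le K$. Let $Q$ be the principal submatrix of $\Pi$ indexed by $D$. If $\operatorname{tr}Q\le1/2$, define

$$x=(I-Q)^{-1}t_D,\qquad e=t_D-(I-\Pi)x,$$

where vectors on $D$ are extended by zero. Then $e$ vanishes on $D$, agrees with $\Pi x$ on $B$, and satisfies $\Phi e=\Phi t_D$. Moreover,

$$|e|^2\le x^TQx\le4\,t_D^TQt_D .$$

Thus restoring the terms indexed by $D$ to the sum $\sum_{j\notin D}t_j\phi_j$ is the same as shifting $t_B$ by $e$. Condition on $D$, on $B$ and on the $t_j$ with $j\notin B$, and apply (3.8). The average over $D$ of the distance between the laws of the full and the reduced sum is at most

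$$P(\operatorname{tr}Q>\tfrac12)+2\pi\big(\mathcal E\,t_D^TQt_D\big)^{1/2}. \tag{3.9}$$

Given $U$, with $|U|=u$, the set $D$ is uniform among the $M$-element subsets of $U$. We also have $\mathcal Et_j=1$, $\mathcal Et_j^2=3$ and $\sum_{i\ne j}\Pi_{ij}\le u$. Consequently

$$\mathcal E[\operatorname{tr}Q\mid U]\le\frac{MK}u,\qquad\mathcal E[t_D^TQt_D\mid U]\le\frac{3MK+M^2}u .$$

Since $|B|$ is binomial, $\mathcal E(1/u)\le\mathcal E(1+|B|)^{-1}\le20/(L-M+1)\le40/L$. Hence (3.9) is at most $80\kappa+2\pi\sqrt{120\kappa}\le150\sqrt\kappa$. This proves

**Lemma 2.** *Let $\phi_1,\dots,\phi_L\in\mathbb R^K$, let the $t_j$ be independent $\chi_1^2(0)$ variables, and let $M(M+K)\le L$. There is a set $D$ of $M$ indices for which*

$$d_{TV}\Big(\sum_{j}t_j\phi_j,\ \sum_{j\notin D}t_j\phi_j\Big)\le150\sqrt{M(M+K)/L}.$$

## 4. Analysis of L-curve Methods

Fix an L-curve method and a problem. We first show that a method which recovers a component of sufficiently high frequency must, for another problem, mistake noise for such a component.

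Call $f$ *full* if $f=Tg$ with $\langle g,v_j\rangle\ne0$ for every $j$. Full elements are dense in $\mathcal H$. Fix one. Suppose that to each large index $J$ there correspond a power of two $n=n(J)$ and an amplitude $a=a(J)>0$. Suppose that the amplitudes are bounded and that, with $x_J=n\lambda_Ja^2$,

$$x_J\to\infty,\qquad x_J/\sqrt n\to0,\qquad x_J\lambda_J\to0,\qquad f_{Jn}/a\to0\qquad(J\to\infty). \tag{4.1}$$

By (2.1), $n/J\to\infty$. Choose the sign of $v_{Jn}$ so that $f_{Jn}\ge0$. Suppose finally that for some $q>0$ and all large $J$,

$$P\big(\|\hat f_n-(f+av_{Jn})\|\le a/4\big)\ge q\quad\text{when the exact solution is } f+av_{Jn}. \tag{4.2}$$

We choose indices $J_k$ and multiplicities $m_k$ inductively. Assume that they have been chosen for $i<k$, with the $\lambda_{J_i}$ distinct. In the five steps below, $J\to\infty$ while the earlier choices stay fixed. To *add a noise coordinate at $\lambda$* means to append to (3.1) an independent coefficient with mean zero, variance $\epsilon^2$ and eigenvalue $\lambda$.

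*Step 1. The filter passes $\lambda_{Jn}$.* For the solution $f+av_{Jn}$, (4.1) and Assumption 2 show that $y_J/(a\sqrt{\lambda_{Jn}})\to1$ in probability. On the event in (4.2) we have $w(\lambda_{Jn})y_J/\sqrt{\lambda_{Jn}}\ge3a/4$. Hence

$$P\big(w(\lambda_{Jn})\ge\tfrac12\big)\ge q-o(1). \tag{4.3}$$

This event depends only on the information given to the method. We now alter the data in ways which preserve (4.3).

*Step 2. The earlier multiplicities are hidden.* Fix $i<k$, and let $I$ be the finite set of $j$ with $\lambda_j=\lambda_{J_i}$. Since $T_n\to T$ in norm, the projection onto the span of $\{v_{jn}:j\in I\}$ converges to the projection onto the span of $\{v_j:j\in I\}$. The latter does not annihilate $f$. So there is an index $j_i=j_i(n)\in I$ for which $|f_{j_in}|$ stays bounded away from zero.

Add $m_i$ noise coordinates at $\lambda_{j_in}$. In (3.6) this replaces a mass with law $\epsilon^2\chi_1^2(t)$ by one with law $\epsilon^2\chi^2_{1+m_i}(t)$, where $t=\lambda_{j_in}f_{j_in}^2/\epsilon^2\to\infty$. Do this for every $i<k$. By Lemma 1(b), the law of $\nu$ changes by $o(1)$ in total variation.

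*Step 3. Signal is exchanged for multiplicity.* Put

$$\theta=\lambda_{Jn}\big((f_{Jn}+a)^2-f_{Jn}^2\big)/\epsilon^2 .$$

Then $\theta\ge\lambda_{Jn}a^2/\epsilon^2$ and $\theta\asymp x_J$. Replace the solution $f+av_{Jn}$ by $f$, and add $m$ noise coordinates at $\lambda_{Jn}$, where $m/2$ is Poisson with mean $\theta/2$. By Lemma 1(a), the law of $\nu$ is unchanged.

Since $m/\theta\to1$ in probability, (4.3) remains true for some nonrandom even value $m_k\in[\theta/2,2\theta]$ of $m$. The total number of added coordinates then satisfies

$$M=m_1+\dots+m_k\le3\theta=o(\sqrt n).$$

*Step 4. The number of data is corrected.* We now have $n+M$ coefficients, each of variance $\sigma^2/n$.

For a method of type I, put $\tilde n=n+M$ and change all the variances to $\sigma^2/\tilde n$. The Kullback–Leibler divergence between the two Gaussian laws is $O(M^2/n)$, so their total variation distance tends to zero. Also $\lfloor\log_2\tilde n\rfloor=\log_2n$, because $n$ is a power of two. Thus (4.3) persists.

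For a method of type II, put $\tilde n=n$. The original coefficients with $j>n/2$ satisfy

$$\epsilon^{-2}\sum_{j>n/2}\lambda_{jn}f_{jn}^2\le c\,n\lambda_{n/2}\|f\|^2/\sigma^2\to0 .$$

Their means can therefore be set to zero, and later restored, at a cost $o(1)$ in total variation. Apply Lemma 2 to these coefficients, with $\phi_j=\epsilon^2\varphi_n(\lambda_{jn})$, $L=n/2$ and $K=K_n$. Since $M(M+K_n)=o(n)$, we can delete a set $D$ of $M$ of them and change the law of $\int\varphi_n\,d\nu$ by $o(1)$. Again (4.3) persists.

*Step 5. The error is large.* In the last $m_k$ added coordinates the exact solution vanishes. The part of (3.7) in these coordinates has squared norm

$$w(\lambda_{Jn})^2\epsilon^2X/\lambda_{Jn},\qquad X\sim\chi^2_{m_k}(0).$$

Here $X\ge\theta/4$ with probability tending to one. By (4.3), the error is at least $a/4$ with probability at least $q-o(1)$.

Now fix $J=J_k$, and write $n_k,\tilde n_k,a_k$ for the corresponding values. We take $J_k$ so large that the probability in Step 5 is at least $q/2$, that $J_k\le n_k/2$ and $\tilde n_k<2n_k$, and that

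$$m_k\lambda_{J_k}\le2^{-k},\qquad J_k>2n_{k-1},\qquad\lambda_{J_k}<\lambda_{J_{k-1}} . \tag{4.4}$$

The first inequality can be met because $x_J\lambda_J\to0$. The other two are omitted when $k=1$.

It remains to realize all these data sets in a single problem. Put

$$\tilde{\mathcal H}=\mathcal H\oplus\bigoplus_k\mathbb R^{m_k},\qquad\tilde T=T\oplus\bigoplus_k\lambda_{J_k}I,\qquad\tilde A=\tilde T^{1/2},\qquad\tilde f=f\oplus0 .$$

By (4.4), $\tilde A$ is an injective Hilbert–Schmidt operator. The element $\tilde f$ lies in the range of $\tilde T$.

At the size $\tilde n_k$, define $\tilde T_{\tilde n_k}$ blockwise. On $\mathcal H$ it is $T_{n_k}$, with the eigenvalues indexed by $D$ set to zero in the type II case. On $\mathbb R^{m_i}$ it is $\lambda_{j_in_k}I$ for $i<k$, $\lambda_{J_kn_k}I$ for $i=k$, and zero for $i>k$. At every other size $n$, let $\tilde T_n$ be the truncation of $\tilde T$ to $n$ leading eigenvectors. Each $\tilde T_n$ has rank $n$, and so equals $\tilde A_n^*\tilde A_n/n$ for an operator $\tilde A_n$ onto $\mathbb R^n$. The data for $\tilde f$ at size $\tilde n_k$ are exactly those of Step 5.

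Assumptions 1 and 2 are immediate for the truncations. At size $\tilde n_k$, with $n=n_k$, Weyl's inequality, (2.1) and (4.4) give

$$\|\tilde T_{\tilde n_k}-\tilde T\|\le\|T_n-T\|+c\lambda_{n/2}+\lambda_{J_{k+1}}=O(\tilde n_k^{-1/2}).$$

The leading $n/2+M$ eigenvalues of $\tilde T$ are $\lambda_1,\dots,\lambda_{n/2}$ and those of the first $k$ added blocks. The leading $n/2+M$ eigenvalues of $\tilde T_{\tilde n_k}$ are $\lambda_{1n},\dots,\lambda_{n/2,n}$ and those of its first $k$ added blocks. The two lists agree termwise within the factor $c$, and sorting preserves this. As $n/2+M\ge\lceil\tilde n_k/2\rceil$, Assumption 2 holds. We have proved

**Lemma 3.** *Under (4.1) and (4.2), there are a problem $(\tilde A,\tilde A_n)$, a solution $\tilde f$ in the range of $\tilde T$, indices $J_k\to\infty$ and sizes $\tilde n_k\in[n(J_k),2n(J_k))$ such that*

$$P\big(\|\hat f_{\tilde n_k}-\tilde f\|\ge a(J_k)/4\big)\ge q/2\quad\text{for all }k.$$

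*The eigenvalues of $\tilde T$ are those of $T$ together with $m_k$ further copies of each $\lambda_{J_k}$. The $m_k$ are even, and $m_1+\dots+m_k\le Cx_{J_k}$.*

Hypothesis (4.2) involves solutions which change with $n$. Baire's theorem will supply it from hypotheses about fixed solutions. Let $\psi_n:\mathcal H\to[0,\infty)$ be upper semicontinuous. For example, $r_n$ is upper semicontinuous, being an infimum of continuous functions. For fixed $n$, the law of the data is continuous in $f$ in total variation. Fatou's lemma then shows that $P(\|\hat f_n-f\|^2\le\psi_n(f))$ is upper semicontinuous in the exact solution $f$. Hence the sets

$$F_l=\big\{f:\ P\big(\|\hat f_n-f\|^2\le\psi_n(f)\big)\ge1/l\ \text{ for all }n\ge l\big\} \tag{4.5}$$

are closed.

Take $\psi_n=\rho_nr_n$, where $0<\rho_n=o(\Gamma_n)$, and suppose that some $F_l$ has an interior point. It then contains a closed ball of some radius $a>0$ about a full element $f=Tg$. Choose powers of two $n=n(J)$ such that $\eta=n\lambda_J^2$ tends to zero, but so slowly that

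$$n\lambda_J\to\infty,\qquad\frac{\rho_n}{\eta\,\Gamma_n}\to0 .$$

Both limits hold when $\eta$ is kept within a factor two of any positive constant, so a diagonal argument gives such a choice. Then

$$x_J=a^2n\lambda_J,\qquad x_J/\sqrt n=a^2\sqrt\eta,\qquad x_J\lambda_J=a^2\eta,\qquad|f_{Jn}|\le(\lambda_{Jn}+cn^{-1/2})\|g\|,$$

and (4.1) holds. Use $\alpha=\gamma_n$ in (3.2). By (2.3), (3.3) and $\Gamma_n\le Cn$,

$$r_n(f+av_{Jn})\le\Big((\gamma_n+cn^{-1/2})\|g\|+\frac{a\gamma_n}{\lambda_{Jn}}\Big)^2+\frac1{\Gamma_n}\le\frac C{\eta\,\Gamma_n}.$$

Thus $\psi_n(f+av_{Jn})\to0$. Since $f+av_{Jn}\in F_l$, (4.2) holds with $q=1/l$. By Lemma 3, the method is not convergent.

For a convergent method, therefore, every $F_l$ is nowhere dense. Taking the complement of their union gives our main result.

**Theorem 1.** *Let an L-curve method of type I or II be convergent. For every problem and every positive sequence $\rho_n=o(\Gamma_n)$, the solutions $f$ for which*

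$$\limsup_{n\to\infty}P\big(\|\hat f_n-f\|^2>\rho_n\,r_n(f)\big)=1$$

*form a dense $G_\delta$ subset of $\mathcal H$. In particular, the method is not order optimal for any problem.*

We next show that the problem produced by Lemma 3 can be very close to the original one. Let $\lambda_j\asymp j^{-p}$, suppose that the method is order optimal for this problem, and let $\omega_j\to\infty$. Define $F_l$ by (4.5) with $\psi_n=l\,r_n$. These closed sets cover $\mathcal H\setminus\{0\}$, so one of them contains a closed ball of radius $a$ about a full $f$.

This time choose powers of two $n$ such that $\eta_J=nJ^{-p-1}\to\infty$, so slowly that

$$\eta_J=o(J^{p-1}),\qquad\eta_J^{\,p}=o\Big(\inf_{j\ge J}\omega_j\Big).$$

Then $x_J\asymp\eta_JJ$, while $x_J^2/n$ and $x_J\lambda_J$ are both of order $\eta_JJ^{1-p}$. As before $f_{Jn}\to0$, so (4.1) holds. At $\alpha=\lambda_J\eta_J^{-1/2}$, the bias for $f+av_{Jn}$ tends to zero, and (3.4) gives $V_n(\alpha)\le C\eta_J^{(1/p-1)/2}\to0$. Hence $r_n(f+av_{Jn})\to0$. This gives (4.2), and Lemma 3 applies.

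Let $\tilde\lambda_j$ be the eigenvalues of the resulting $\tilde T$. Clearly $\tilde\lambda_j\ge\lambda_j$. With $M(i)=\sum_{J_k<i}m_k$, we also have $\tilde\lambda_{i+M(i)}\le\lambda_i$. Given a large $j$, let $i$ be the largest index with $i+M(i)\le j$, and let $k$ be the largest index with $J_k\le i$. Then

$$j<i+1+M(i+1)\le C\eta_{J_k}i,\qquad\text{so}\qquad\tilde\lambda_j\le\lambda_i\le C\eta_{J_k}^{\,p}\lambda_j .$$

Since $j\ge J_k$, and $k\to\infty$ with $j$, we obtain

**Theorem 2.** *Suppose that an L-curve method is order optimal for one problem with $\lambda_j\asymp j^{-p}$, $p>1$, and let $\omega_j\to\infty$. Then there is a problem with $\lambda_j\le\tilde\lambda_j\le\omega_j\lambda_j$ for all large $j$, and a solution in the range of $\tilde T$, for which the method does not converge in probability.*

A generic element of $\mathcal H$ is rough, but the obstruction also affects smooth solutions. By (2.2) and (2.3), the a priori choice $\alpha=n^{-1/4}$ has mean square error $O(n^{-1/2})$ for every problem and every $f$ in the range of $T$. Suppose that our method retains this guarantee in probability.

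Consider a problem with $v_{jn}=v_j$ for $j\le n/2$. Let $0<\mu<1$ and $0<e_n=o(n^{-\mu/(1+\mu)})$, and take $\psi_n=e_n$ in (4.5). Suppose that the closed set $\{g:T^\mu g\in F_l\}$ has an interior point. It then contains a closed ball of some radius $a_0$ about a point $g$ for which $f=T^\mu g$ is full, since such points are dense. Put $a=a_0\lambda_J^\mu$, so that $f\pm av_J\in F_l$.

Choose powers of two $n$ such that $\eta=n\lambda_J^{2+2\mu}\to0$, so slowly that

$$\eta/\lambda_J\to\infty,\qquad e_n/a^2\to0,\qquad a^2\sqrt n\to\infty .$$

This is possible because $a^2=a_0^2(\eta/n)^{\mu/(1+\mu)}$ and $\mu/(1+\mu)<1/2$. Now

$$x_J=a_0^2\eta/\lambda_J,\qquad x_J/\sqrt n=a_0^2\sqrt\eta\,\lambda_J^\mu,\qquad f_{Jn}=O(\lambda_J).$$

So (4.1) and (4.2) hold. Lemma 3 gives a solution in the range of $\tilde T$ whose squared error is not $O(n^{-1/2})$ in probability. This contradiction yields

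**Theorem 3.** *Suppose that an L-curve method has squared error $O(n^{-1/2})$ in probability for every problem and every solution in the range of $T$. Take any problem with $v_{jn}=v_j$ for $j\le n/2$, any $0<\mu<1$, and any positive $e_n=o(n^{-\mu/(1+\mu)})$. For all $g$ in a dense $G_\delta$ set, the solution $f=T^\mu g$ satisfies*

$$\limsup_{n\to\infty}P\big(\|\hat f_n-f\|^2>e_n\big)=1 .$$

## 5. Two Selection Rules

We now show that Theorems 1 and 3 are sharp, and that one simulated vector removes the obstruction of Theorem 1 for power law spectra. Both rules are instances of Lepskii's balancing principle [15, 17], in the form due to Goldenshluger and Lepski [9].

Distances between Tikhonov solutions can be computed from the L-curve, since for $\alpha\ne\beta$,

$$\langle f_\alpha,f_\beta\rangle=\frac{R(\alpha)+\alpha S(\alpha)-R(\beta)-\beta S(\beta)}{\alpha-\beta}.$$

Put $d=2^{\lfloor\log_2n\rfloor}$, $\alpha_0=d^{-1/4}$ and $G=\{2^{-i}\alpha_0:0\le i\le\log_2d\}$. Given a positive function $\tau$ on $G$, let $\hat\alpha$ be the largest minimizer over $G$ of $\Delta+\tau$, where

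$$\Delta(\alpha)=\max_{\beta\in G,\ \beta\le\alpha}\big(\|f_\alpha-f_\beta\|-\tau(\beta)\big)_+ .$$

Suppose that

$$\|f_\alpha-\mathcal Ef_\alpha\|\le\tau(\alpha)\quad\text{for all }\alpha\in G. \tag{5.1}$$

For $\beta\le\alpha$, a comparison of coefficients bounds the mean of $f_\alpha-f_\beta$ in norm by $b_n(\alpha)$, and its random part by $\tau(\beta)$. Hence $\Delta\le b_n$. For any $\alpha\in G$,

$$\|f_{\hat\alpha}-f_\alpha\|\le\Delta(\max(\alpha,\hat\alpha))+\tau(\min(\alpha,\hat\alpha))\le2\big(\Delta(\alpha)+\tau(\alpha)\big).$$

So (5.1) implies

$$\|f_{\hat\alpha}-f\|\le3\min_{\alpha\in G}\{b_n(\alpha)+\tau(\alpha)\}. \tag{5.2}$$

The *first rule* takes $\tau(\alpha)=1/(\alpha\sqrt d)$. It is of both types, and it does not use $\sigma$. Condition (5.1) holds whenever $Z\le1$, where $Z\geq0$ is given by

$$Z^2=\sigma^2\sum_j\frac{\lambda_{jn}\alpha_0^2}{(\lambda_{jn}+\alpha_0)^2}\,\xi_j^2 .$$

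By (2.2), $\mathcal EZ^2\to0$. As a function of $\xi$, $Z$ has Lipschitz constant at most $\sigma\sqrt{\alpha_0}/2$. The Gaussian concentration inequality gives $P(Z>1)\le\exp(-1/(2\sigma^2\alpha_0))$ for large $n$. The error never exceeds $\|f\|+nZ$, so the event $Z>1$ contributes $O(1/n)$ to its mean square. Since $\tau^2\ge n^{-1/2}$ on $G$,

$$\mathcal E\|f_{\hat\alpha}-f\|^2\le C\min_{\alpha\in G}\Big\{b_n(\alpha)^2+\frac1{n\alpha^2}\Big\}. \tag{5.3}$$

The choice $\alpha=\alpha_0$ shows that this tends to zero.

For $f\ne0$, the minimum in (5.3) may be replaced by the infimum over all $\alpha>0$. Within the range of $G$, use the nearest grid point below $\alpha$. Below that range, $1/(n\alpha^2)\ge1$ for large $n$. Above it, use $\alpha_0$ and

$$\frac1{n\alpha_0^2}\le\alpha_0^2\le Cb_n(\alpha_0)^2, \tag{5.4}$$

which follows from $b_n(\alpha_0)\ge\alpha_0\|f\|/(\lambda_{1n}+\alpha_0)$.

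Now compare with an arbitrary parameter $\beta>0$, for $n$ so large that $\Gamma_n\ge1$. If $\beta\le\gamma_n$, then $\Gamma_nV_n(\beta)\ge1$, while the mean square error is bounded. If $\beta>\gamma_n$, take $\alpha=\beta\sqrt{\Gamma_n}$. The monotonicity of $b_n(\alpha)/\alpha$ and of $\alpha^2V_n(\alpha)$ gives

$$b_n(\alpha)^2\le\Gamma_nb_n(\beta)^2,\qquad\frac1{n\alpha^2}=\frac{\gamma_n^2}{\beta^2}=\Gamma_n\frac{\gamma_n^2V_n(\gamma_n)}{\beta^2}\le\Gamma_nV_n(\beta).$$

In either case the mean square error is at most $C\Gamma_n(b_n(\beta)^2+V_n(\beta))$. Under a source condition we may instead take $\alpha=n^{-1/(2+2\mu)}$ and use (2.4). This proves

**Theorem 4.** *The first rule converges in mean square for every problem and every solution. For $f\neq0$ it satisfies*

$$\mathcal E\|f_{\hat\alpha}-f\|^2=O\big(\Gamma_n\,r_n(f)\big).$$

*For $f$ in the range of $T^\mu$, $0<\mu\le1$, its mean square error is $O(n^{-\mu/(1+\mu)})$.*

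The *second rule* uses the randomized trace estimate of Girard [8]. Simulate one standard normal vector $\zeta\in\mathbb R^n$, and let $R^\zeta,S^\zeta$ be the quantities (1.2) with $\zeta$ in place of $z$. With $\zeta_j=\zeta^Tu_{jn}$, put

$$\hat N(\alpha)=|\zeta|^2-n\big(R^\zeta(\alpha)+\alpha S^\zeta(\alpha)\big)=\sum_j\frac{\lambda_{jn}}{\lambda_{jn}+\alpha}\,\zeta_j^2,\qquad\tau(\alpha)^2=\frac{2|z|^2}n\cdot\frac{\hat N(\alpha)}{n\alpha}.$$

Here $|z|^2/n\to\sigma^2+\|Af\|^2$ in probability.

Fix $\delta>0$. By the strong law of large numbers,

$$\Big|\sum_{j\le l}(\zeta_j^2-1)\Big|\le\delta l+Y_n\quad\text{for all }l\le n,$$

with $Y_n\ge0$ bounded in probability. The weights $\lambda_{jn}/(\lambda_{jn}+\alpha)$ lie in $[0,1]$ and decrease with $j$. Summation by parts therefore gives $|\hat N(\alpha)-N_n(\alpha)|\le\delta N_n(\alpha)+Y_n$ for all $\alpha$. On $G$ we have $N_n(\alpha)\ge N_n(\alpha_0)\to\infty$. Hence $\hat N/N_n\to1$ in probability, uniformly on $G$.

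The same holds with $\xi$ in place of $\zeta$, and

$$\|f_\alpha-\mathcal Ef_\alpha\|^2\le\frac{\sigma^2}{n\alpha}\sum_j\frac{\lambda_{jn}}{\lambda_{jn}+\alpha}\,\xi_j^2 .$$

So with probability tending to one, (5.1) holds and

$$\|f_{\hat\alpha}-f\|^2\le C\min_{\alpha\in G}\Big\{b_n(\alpha)^2+\frac{N_n(\alpha)}{n\alpha}\Big\}. \tag{5.5}$$

Since $N_n(\alpha)\le C/\alpha$, the choice $\alpha=\alpha_0$ shows that the right side tends to zero.

Let $\lambda_j\asymp j^{-p}$ and $f\ne0$. Then the right side of (5.5) is at most $C(b_n(\beta)^2+V_n(\beta))$ for every $\beta>0$. For $1/n\le\beta\le\alpha_0$, use the nearest grid point below $\beta$ and (3.4). For $\beta<1/n$, note that $V_n(\beta)\ge V_n(1/n)\to\infty$. For $\beta>\alpha_0$, use $\alpha_0$ and (5.4). We conclude with

**Theorem 5.** *The second rule uses two L-curves and no knowledge of $\sigma$. It converges in probability for every problem and every solution. It is order optimal for every problem with $\lambda_j\asymp j^{-p}$, $p>1$.*

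## 6. An Example

The test operator of [19] is periodic convolution on $L^2(0,1)$ with the kernel $30x(1-x)$. Its Fourier multipliers are $s_0=5$ and $s_l=-15/(\pi l)^2$ for $l\ne0$, so $p=4$.

Let $A_n$ sample $Af$ at $n$ equispaced points. Then $T_n$ splits into rank one blocks, one for each residue class of frequencies modulo $n$. The block of the class of $l$, with $|l|\le n/2$, has entries $s_{l+in}s_{l+i'n}$ and eigenvalue $\sum_is_{l+in}^2\asymp s_l^2$. It follows that $\|T_n-T\|=O(n^{-2})$ and that both assumptions hold.

By (3.5) and Theorems 1 and 4, the sharp loss factor for convergent L-curve methods on this problem is $n^{3/13}$. The second rule loses only a constant.

Suppose that an L-curve method is made order optimal for this problem, and apply Theorem 2 with $\omega_j=\log j$. The added multiplicities are even. So the operator on which the method fails is unitarily equivalent to another periodic convolution with a continuous even kernel. Its multipliers lie between constant multiples of $l^{-2}$ and $l^{-2}\sqrt{\log|l|}$ for large $|l|$. Its discretization is the one built in Section 4, which need not be point sampling.

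To apply Theorem 3, project $f$ onto the first $n$ trigonometric basis functions before sampling, with cosines ordered before sines. For solutions in the range of $T^{1/2}$, (2.4) and (3.4) give $r_n(f)=O(n^{-4/9})$. An L-curve method satisfying the hypothesis of Theorem 3 cannot guarantee any rate faster than $n^{-1/3}$ for all these solutions.

## 7. Conclusions

Vogel's result leaves open the possibility that the L-curve holds a good parameter and that the corner is merely the wrong place to look. In the Gaussian model under Assumptions 1 and 2, no method of type I or II can both converge for all problems and be order optimal for even one. The sharp loss factor for convergent methods is $\Gamma_n$. The curve records how much data energy lies at each singular value, but not how many degrees of freedom share that energy. One simulated right-hand side supplies this count.

The lower bounds hold for Baire generic solutions and along subsequences of $n$, and the counterexamples have repeated singular values. They are consistent with good performance of L-curve rules on classes where the spectrum or the solution is known to be regular. They show that such prior knowledge, or information beyond the curve, is needed to justify these rules.

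## References

[1] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. and Math. Phys., vol. 24, no. 4 (1984), pp. 181-182.

[2] F. Bauer and M. Reiß, *Regularization independent of the noise level: an analysis of quasi-optimality*, Inverse Problems, vol. 24 (2008), 055009.

[3] S. Becker, *Regularization of statistical inverse problems and the Bakushinskii veto*, Inverse Problems, vol. 27 (2011), 115010.

[4] G. Blanchard, M. Hoffmann and M. Reiß, *Early stopping for statistical inverse problems via truncated SVD estimation*, Electron. J. Stat., vol. 12 (2018), pp. 3204-3231.

[5] G. Blanchard and P. Mathé, *Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration*, Inverse Problems, vol. 28 (2012), 115011.

[6] J. Chung and S. Gazzola, *Computational methods for large-scale inverse problems: a survey on hybrid projection methods*, SIAM Review, vol. 66 (2024), pp. 205-284.

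[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, Proc. Innovations in Theoretical Computer Science (2015), pp. 181-190.

[8] D. A. Girard, *A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data*, Numer. Math., vol. 56 (1989), pp. 1-23.

[9] A. Goldenshluger and O. Lepski, *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality*, Ann. Statist., vol. 39 (2011), pp. 1608-1632.

[10] M. Hanke, *Limitations of the L-curve method in ill-posed problems*, BIT, vol. 36 (1996), pp. 287-301.

[11] P. C. Hansen and D. P. O'Leary, *The use of the L-curve in the regularization of discrete ill-posed problems*, SIAM J. Sci. Comput., vol. 14 (1993), pp. 1487-1503.

[12] T. Jahn and M. Kirilin, *Convergence of generalized cross-validation with applications to ill-posed integral equations*, arXiv:2506.14558, 2025.

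[13] N. L. Johnson, S. Kotz and N. Balakrishnan, *Continuous Univariate Distributions*, vol. 2, 2nd ed., Wiley, 1995.

[14] S. Kindermann and K. Raik, *A simplified L-curve method as error estimator*, Electron. Trans. Numer. Anal., vol. 53 (2020), pp. 217-238.

[15] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., vol. 35 (1991), pp. 454-466.

[16] H. Li and F. Werner, *Empirical risk minimization as parameter choice rule for general linear regularization methods*, Ann. Inst. H. Poincaré Probab. Statist., vol. 56 (2020), pp. 405-427.

[17] P. Mathé and S. V. Pereverzev, *Regularization of some linear ill-posed problems with discretized random noisy data*, Math. Comp., vol. 75 (2006), pp. 1913-1929.

[18] T. Regińska, *A regularization parameter in discrete ill-posed problems*, SIAM J. Sci. Comput., vol. 17 (1996), pp. 740-749.

[19] C. R. Vogel, *Non-convergence of the L-curve regularization parameter selection method*, Inverse Problems, vol. 12 (1996), pp. 535-547.

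[20] G. Wahba, *Practical approximate solutions to linear operator equations when the data are noisy*, SIAM J. Numer. Anal., vol. 14 (1977), pp. 651-667.
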